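\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Convergence and Complexity for a\\ Dynamic Negative Curvature Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the dynamic method of Curtis and Robinson, which chooses between a descent step and a negative curvature step by comparing two adaptive models of the objective function. Their main result is that the method converges toward second-order stationarity, with at most $\mathcal{O}(\epsilon_g^{-2})$ iterates having gradient norm above $\epsilon_g$ and at most $\mathcal{O}(\epsilon_H^{-3})$ having a Hessian eigenvalue below $-\epsilon_H$. We give a shorter proof, with the same hypotheses and constants. The accepted step is compared with a step of one fixed length, and a single line of algebra yields both counts. The limits and the evaluation bounds are read off from these counts. The argument uses no stepsize formula and does not distinguish which type of step was taken.

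\medskip\noindent\textbf{Keywords} nonconvex optimization $\cdot$ negative curvature $\cdot$ second-order stationarity $\cdot$ worst-case complexity

\smallskip\noindent\textbf{Mathematics Subject Classification} 49M37 $\cdot$ 65K05 $\cdot$ 90C26 $\cdot$ 90C30
\end{abstract}

\section{Introduction}

An algorithm for smooth nonconvex optimization can make progress in two basic ways. Where the gradient is nonzero it can follow a descent direction, and where the Hessian has a negative eigenvalue it can follow a direction of negative curvature. The second option allows it to leave saddle points at which the first is unavailable.

Curtis and Robinson~\cite{CR} proposed a natural rule for deciding between the two. Their \emph{dynamic method} places a quadratic model on the descent direction and a cubic model on the negative curvature direction, then tries the step that promises the greater reduction. Both directions may be inexact, and no Lipschitz constant needs to be known. The convergence and complexity guarantees for this method~\cite[\S\S2.2--2.3]{CR} form the main theoretical result of their paper.

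The original proof is already elementary. After bounding the Lipschitz constant estimates, it evaluates the quadratic model at its maximizer and bounds the cubic model at an auxiliary stepsize built from the curvature along the current direction. It then merges the two bounds by considering each type of step in turn. One summation gives two convergent series, from which the limits are deduced, and a second summation gives the complexity bounds.

Our purpose is to replace everything after the bound on the estimates by one calculation. The method maximizes the predicted reduction over a union of two rays. An accepted step therefore achieves the reduction predicted at \emph{every} point of \emph{both} rays, and it suffices to examine one step length, chosen independently of the iteration.

\subsection{Contributions}

This paper provides the following.
\begin{itemize}
\item We write the dynamic method, without changing it, so that its two types of step are the cases $p=1$ and $p=2$ of one rule; see~\S\ref{sec.dynamic}.
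\item We prove its convergence and complexity guarantees together, with the original constants; see~\S\ref{sec.analysis}. The only outside result used is Taylor's theorem. The two model-specific calculations, the case distinction, and the separate convergence proof are all eliminated.
\item The same inequalities apply to the two-step method that serves as motivation in~\cite{CR}. We show by example that its second-order guarantee needs one more hypothesis than is stated in the arXiv text, and we prove the corrected statement; see~\S\ref{sec.two}. The main proof does not depend on this part.
\end{itemize}
We do not consider the stochastic methods in~\cite{CR}.

\subsection{Prior Related Work}

Second-order guarantees based on pairing descent and negative curvature directions go back at least to McCormick~\cite{Mc} and Mor\'e and Sorensen~\cite{MS}. The shortest complexity proofs that we know for such methods are those of Wright and Recht~\cite[\S3.6]{WR} and Liu and Yang~\cite[\S4]{LY}. Both use known Lipschitz constants and the steepest descent direction, derive a reduction for each type of step from its explicit stepsize, and bound the time until a stopping test is met. They do not cover the adaptive method considered here, for which the simplest complete proof known to us is the one in~\cite{CR}. Related analyses treat line searches~\cite{RW} and inexact or stochastic information~\cite{BBD,BBD2,LW}.

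The devices in our proof have all been used elsewhere. Comparing the minimizer of a model with an arbitrary point is standard for cubic regularization~\cite{NP} and majorization-minimization~\cite{Ma}. Indexing stationarity measures and Taylor models by their order is done systematically by Cartis, Gould, and Toint~\cite{CGT}, and also in later work of Curtis and Robinson~\cite{CR2}. Step lengths determined by the tolerance appear in~\cite{LW} and in the fixed-radius method of~\cite[\S2.5]{CLR}, which follows lecture notes of Ye. Those algorithms take such steps, whereas we use them only for comparison. That a count of nonstationary iterates implies a limit is observed for trust region methods in~\cite[\S3]{CLR}. Finally, Lemma~\ref{lem.loop} is the usual backtracking argument, as in~\cite{CR}. Our contribution is to combine these devices into a shorter proof.

\section{Deterministic Optimization}

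We seek to minimize a twice continuously differentiable function $f:\R^n\to\R$ with $f\ge f_{\inf}>-\infty$. Let $g:=\nabla f$ and $H:=\nabla^2 f$, let $\lambda_k$ be the smallest eigenvalue of $H(x_k)$ at an iterate $x_k$, and write $(\lambda)_-:=\min\{0,\lambda\}$. Norms are Euclidean.

We assume that $g$ and $H$ are Lipschitz continuous, with constants $L>0$ and $\sigma>0$, along every step that the algorithm tries. This is the path assumption of~\cite{CR}, which is applied there to accepted and rejected steps alike.

We first describe the dynamic method, then analyze it, and finally turn to the two-step method.

\subsection{Dynamic Method}\label{sec.dynamic}

Fix $\delta,\gamma\in(0,1]$. At $x_k$, the method sets $s_k=0$ if $g(x_k)=0$, and it sets $d_k=0$ if $\lambda_k\ge0$. Otherwise, the respective direction is any nonzero vector satisfying
\begin{subequations}\label{eq.dirs}
\begin{gather}
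-g(x_k)^Ts_k\ge\delta\|g(x_k)\|\|s_k\|,\label{eq.s}\\
d_k^TH(x_k)d_k\le\gamma\lambda_k\|d_k\|^2\quad\text{and}\quad g(x_k)^Td_k\le0.\label{eq.d}
\end{gather}
\end{subequations}
It also maintains estimates $L_k$ and $\sigma_k$ of $L$ and $\sigma$, which it increases by a factor $\rho>1$ when necessary. In terms of their input values, define
\[
L_{\max}:=\max\{L_1,\rho L\}\quad\text{and}\quad\sigma_{\max}:=\max\{\sigma_1,\rho\sigma\}.
\]
We label these quantities by the \emph{order} $p$ of the derivative to which they refer:
\[
\begin{array}{c|cccccc}
 &\text{ray}&\text{measure}&\text{quality}&\text{constant}&\text{estimate}&\text{cap}\\
p&R_{p,k}&\chi_{p,k}&\kappa_p&\Lambda_p&M_{p,k}&\bar M_p\\ \hline
1&\{\alpha s_k:\alpha\ge0\}&\|g(x_k)\|&\delta&L&L_k&L_{\max}\\
2&\{\beta d_k:\beta\ge0\}&|(\lambda_k)_-|&\gamma&\sigma&\sigma_k&\sigma_{\max}
\end{array}
\]
Let $D_{1,k}(h):=-g(x_k)^Th$ and $D_{2,k}(h):=-g(x_k)^Th-\frac12h^TH(x_k)h$ be the reductions in the Taylor polynomials of degrees one and two. Taylor's theorem and~\eqref{eq.dirs} give, respectively,
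\begin{align}
f(x_k)-f(x_k+h)&\ge D_{p,k}(h)-\frac{\Lambda_p\|h\|^{p+1}}{(p+1)!}&&\text{for every trial step }h,\label{eq.taylor}\\
D_{p,k}(h)&\ge\frac{\kappa_p\chi_{p,k}\|h\|^p}{p!}&&\text{for every }h\in R_{p,k}.\label{eq.ray}
\end{align}
The \emph{predicted reduction} is the right-hand side of~\eqref{eq.taylor} with the constant replaced by its estimate:
\[
m_{p,k}(h):=D_{p,k}(h)-\frac{M_{p,k}\|h\|^{p+1}}{(p+1)!}.
\]
It is continuous and tends to $-\infty$ as $\|h\|\to\infty$, so the maximum in Algorithm~\ref{alg} is attained.

\begin{algorithm}[ht]
\caption{Dynamic Method of Curtis and Robinson}\label{alg}
\begin{algorithmic}[1]
\Require $x_1\in\R^n$, $\rho>1$, $L_1>0$, and $\sigma_1>0$
\For{$k=1,2,\dots$}
\State compute $s_k$ and $d_k$; \textbf{if} both are zero \textbf{then return} $x_k$
\Loop
\State choose $(p,h)$ to maximize $m_{p,k}(h)$ over $p\in\{1,2\}$ and $h\in R_{p,k}$\label{st.max}
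\State \textbf{if} $f(x_k)-f(x_k+h)\ge m_{p,k}(h)$ \textbf{then} set $x_{k+1}\gets x_k+h$ and \textbf{exit loop}\label{st.test}
\State reject $h$ and set $M_{p,k}\gets\rho M_{p,k}$
\EndLoop
\State choose $M_{p,k+1}\in(0,M_{p,k}]$ for each $p\in\{1,2\}$
\EndFor
\end{algorithmic}
\end{algorithm}

This is Algorithm~2 of~\cite{CR}, whose model reductions are $m_{s,k}(\alpha)=m_{1,k}(\alpha s_k)$ and $m_{d,k}(\beta)=m_{2,k}(\beta d_k)$. There, Step~\ref{st.max} is carried out by maximizing each in closed form and taking the larger value, with ties going to $p=1$. We allow ties to be broken in any way.

\subsection{Convergence and Complexity Analysis}\label{sec.analysis}

We first check that the loop ends and that the estimates stay bounded.

\begin{lemma}\label{lem.loop}
A loop entered with $M_{p,k}=\mu$ rejects at most $\max\{0,\lceil\log_\rho(\Lambda_p/\mu)\rceil\}$ steps of order~$p$. In particular, every loop ends. Moreover, $M_{p,k}\le\bar M_p$ at all times.
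\end{lemma}

\begin{proof}
By~\eqref{eq.taylor}, a step of order $p$ can be rejected only while $M_{p,k}<\Lambda_p$. Each such rejection multiplies $M_{p,k}$ by $\rho$, which gives the count and leaves $M_{p,k}<\rho\Lambda_p$. Nothing else increases this estimate.
\end{proof}

The next theorem contains both the convergence theorem and the complexity theorem of~\cite[\S\S2.2--2.3]{CR}, including the explicit constants obtained in the proof of the latter.

\begin{theorem}\label{th.main}
Let $\Delta:=f(x_1)-f_{\inf}$. For all $\epsilon_g,\epsilon_H>0$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq.counts}
\begin{aligned}
\#\{k:\|g(x_k)\|>\epsilon_g\}&\le N_g:=\frac{2L_{\max}\Delta}{\delta^2\epsilon_g^2},\\
\#\{k:|(\lambda_k)_-|>\epsilon_H\}&\le N_H:=\frac{3\sigma_{\max}^2\Delta}{2\gamma^3\epsilon_H^3}.
\end{aligned}
\end{equation}
In addition, the following hold.
\begin{enumerate}
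\item[(a)] Either the algorithm returns $x_k$ with $g(x_k)=0$ and $\lambda_k\ge0$, or it generates infinitely many iterates and
\[
\lim_{k\to\infty}\|g(x_k)\|=0\quad\text{and}\quad\liminf_{k\to\infty}\lambda_k\ge0.
\]
\item[(b)] An iterate with $\|g(x_k)\|\le\epsilon_g$ and $|(\lambda_k)_-|\le\epsilon_H$ occurs at some $k\le1+N_g+N_H$. For tolerances bounded above, it is thus reached in $\mathcal{O}(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations and derivative evaluations.
\item[(c)] If the estimates are kept at or above fixed values $L_{\min}>0$ and $\sigma_{\min}>0$, then the number of passes through the loop is bounded uniformly in $k$, and the order bound in (b) also holds for function evaluations.
\end{enumerate}
\end{theorem}

\begin{proof}
In a nonterminal iteration, Steps~\ref{st.max} and~\ref{st.test} give, with the estimates in force at acceptance,
\begin{equation}\label{eq.best}
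r_k:=f(x_k)-f(x_{k+1})\ge m_{p,k}(h)\quad\text{for both $p$ and all $h\in R_{p,k}$.}
\end{equation}
Taking $h=0$ shows that $r_k\ge0$, and telescoping shows that $\sum_k r_k\le\Delta$.

Fix $p\in\{1,2\}$ and $\epsilon>0$, and set $t:=p\kappa_p\epsilon/\bar M_p$. If $\chi_{p,k}>\epsilon$, then the direction of order $p$ is nonzero, so iteration $k$ is nonterminal and $R_{p,k}$ contains a vector of length $t$. Inserting this vector in~\eqref{eq.best}, and using~\eqref{eq.ray} and Lemma~\ref{lem.loop}, we obtain
\begin{equation}\label{eq.key}
r_k\ge\frac{t^p}{p!}\left(\kappa_p\epsilon-\frac{\bar M_pt}{p+1}\right)=\frac{\kappa_p\epsilon\,t^p}{(p+1)!}.
\end{equation}
Hence $\chi_{p,k}>\epsilon$ for at most $(p+1)!\,\Delta/(\kappa_p\epsilon\,t^p)$ indices $k$. For $p=1$ and $p=2$, this is~\eqref{eq.counts}.

The algorithm returns only when $\chi_{1,k}=\chi_{2,k}=0$. If it never returns, then each measure exceeds each $\epsilon>0$ only finitely often, that is, it tends to zero. This is (a). Every index preceding the first one that meets both tolerances is counted in~\eqref{eq.counts}, and each iteration evaluates $g$ and $H$ once, which gives (b). Lemma~\ref{lem.loop} gives (c), since each pass through the loop needs one new value of $f$.
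\end{proof}

We record three consequences of the form of this proof.
\begin{itemize}
\item The vector of length $t$ is inserted only into a model, never into $f$. The comparison therefore requires no Lipschitz continuity beyond the steps that the algorithm actually tries.
\item If the estimates are held at the true constants, as in~\cite{LY,WR}, then no step is rejected and one can take $\bar M_p=\Lambda_p$. The analysis then consists of~\eqref{eq.best}, \eqref{eq.key}, and a telescoping sum.
\item The length $t$ does not depend on $k$. If Step~\ref{st.max} is restricted to $\|h\|\le\tau$ for a fixed $\tau>0$, then the same proof gives each count in~\eqref{eq.counts} for all tolerances small enough that $t\le\tau$. In particular, (a) still holds.
\end{itemize}

\subsection{Two-Step Method}\label{sec.two}

The other deterministic method in~\cite[\S2.1]{CR} takes both types of step in every iteration:
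\[
\hat x_k:=x_k+\beta d_k\quad\text{and}\quad x_{k+1}:=\hat x_k+\alpha\hat s_k.
\]
Here $d_k$ is as in \S\ref{sec.dynamic}, $\hat s_k$ satisfies~\eqref{eq.s} at $\hat x_k$, and the method stops if both are zero. For constants $\theta>0$ and $0<\zeta\le1\le\eta$, the lengths and the fixed stepsizes obey
\begin{gather*}
\|d_k\|\le\theta|\lambda_k|,\qquad \zeta\|g(\hat x_k)\|\le\|\hat s_k\|\le\eta\|g(\hat x_k)\|,\\
0<\alpha<2\delta\zeta/(L\eta^2),\qquad 0<\beta<3\gamma/(\sigma\theta).
\end{gather*}

The arXiv text of~\cite{CR} asserts conclusion (a) under these conditions, but they permit $d_k$ to be too short. For example, let $f(y,z)=\frac12y^2+\cos z$, for which $L=\sigma=1$, and take $\gamma=\theta=\zeta=1$, $\delta=\frac12$, $\eta=2$, and $\alpha=\beta=\frac15$. At $x_k=(y,0)$ with $0<y\le1$, we have $\lambda_k=-1$, and $d_k=(0,y)$ is admissible. Then $g(\hat x_k)=y(1,-w)$ with $w=\sin(y/5)/y\in(0,\frac15)$. The direction $\hat s_k=-y(1,1)$ is also admissible, since
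\[
\frac{-g(\hat x_k)^T\hat s_k}{\|g(\hat x_k)\|\|\hat s_k\|}=\frac{1-w}{\sqrt{2(1+w^2)}}\ge\frac4{\sqrt{52}}>\frac12
\quad\text{and}\quad
\frac{\|\hat s_k\|}{\|g(\hat x_k)\|}=\sqrt{\frac2{1+w^2}}\in[1,2].
\]
These choices give $x_{k+1}=(4y/5,0)$. Starting from $(1,0)$, one thus has $\lambda_k=-1$ for all $k$.

A lower bound on $\|d_k\|$ repairs the statement. Such a bound is present in~\cite{BBD}, where the length of the direction is a fixed multiple of the magnitude of the eigenvalue.

\begin{proposition}
Suppose also that $\|d_k\|\ge\theta_0|(\lambda_k)_-|$ for all $k$ and some $\theta_0>0$. Then the two-step method satisfies conclusion (a) of Theorem~\ref{th.main}, and the two sets in~\eqref{eq.counts} have $\mathcal{O}(\epsilon_g^{-2})$ and $\mathcal{O}(\epsilon_H^{-3})$ elements, respectively.
\end{proposition}

\begin{proof}
Consider a step $h$ of order $p$, and let $\chi$ be the measure of that order at the point from which it is taken. Then $a\chi\le\|h\|\le b\chi$, where $(a,b)=(\alpha\zeta,\alpha\eta)$ for $p=1$ and $(a,b)=(\beta\theta_0,\beta\theta)$ for $p=2$. The stepsize bounds ensure that $c:=\kappa_p-\Lambda_pb/(p+1)>0$. By~\eqref{eq.taylor} and~\eqref{eq.ray}, applied at that point, the step reduces $f$ by at least
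\[
\frac{\|h\|^p}{p!}\left(\kappa_p\chi-\frac{\Lambda_p\|h\|}{p+1}\right)\ge\frac{ca^p}{p!}\chi^{p+1}.
\]
All reductions are thus nonnegative, and they sum to at most $\Delta$. This gives the counts for $|(\lambda_k)_-|$ and $\|g(\hat x_k)\|$. As in~\cite{BBD}, the inequality $\|g(x_{k+1})\|\le(1+L\alpha\eta)\|g(\hat x_k)\|$ transfers the latter count to the iterates, and the limits follow as before. At termination, $d_k=0$ gives $\lambda_k\ge0$ and $\hat x_k=x_k$, after which $\hat s_k=0$ gives $g(x_k)=0$.
\end{proof}

\section{Conclusion}

We have derived the guarantees for the dynamic method of Curtis and Robinson from two facts. An estimate is increased only when it lies below the true Lipschitz constant, and an accepted step achieves every reduction that either model predicts on its ray. Applying the second fact at one fixed step length bounds the number of nonstationary iterates of either order, with the original constants. Convergence and the evaluation bounds then follow without further estimates.

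\begin{thebibliography}{99}

\bibitem{BBD} A.~S. Berahas, R.~Bollapragada, and W.~Dong. Exploiting negative curvature in conjunction with adaptive sampling: theoretical results and a practical algorithm. arXiv:2411.10378, 2024.

\bibitem{BBD2} A.~S. Berahas, R.~Bollapragada, and W.~Dong. Negative curvature methods with high-probability complexity guarantees for stochastic nonconvex optimization. arXiv:2603.03625, 2026.

\bibitem{CGT} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. \emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}. SIAM, 2022.

\bibitem{CLR} F.~E. Curtis, Z.~Lubberts, and D.~P. Robinson. Concise complexity analyses for trust-region methods. arXiv:1802.07843, 2018.

\bibitem{CR} F.~E. Curtis and D.~P. Robinson. Exploiting negative curvature in deterministic and stochastic optimization. \emph{Mathematical Programming}, 176:69--94, 2019. Our references are to the text of arXiv:1703.00412.

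\bibitem{CR2} F.~E. Curtis and D.~P. Robinson. Regional complexity analysis of algorithms for nonconvex smooth optimization. arXiv:1802.01062, 2018.

\bibitem{LW} S.~Li and S.~J. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. arXiv:2310.18841, 2023.

\bibitem{LY} M.~Liu and T.~Yang. On noisy negative curvature descent: competing with gradient descent for faster non-convex optimization. arXiv:1709.08571, 2017.

\bibitem{Ma} J.~Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. arXiv:1402.4419, 2014.

\bibitem{Mc} G.~P. McCormick. A modification of Armijo's step-size rule for negative curvature. \emph{Mathematical Programming}, 13:111--115, 1977.

\bibitem{MS} J.~J. Mor\'e and D.~C. Sorensen. On the use of directions of negative curvature in a modified Newton method. \emph{Mathematical Programming}, 16:1--20, 1979.

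\bibitem{NP} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Mathematical Programming}, 108:177--205, 2006.

\bibitem{RW} C.~W. Royer and S.~J. Wright. Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. arXiv:1706.03131, 2017.

\bibitem{WR} S.~J. Wright and B.~Recht. \emph{Optimization for Data Analysis}. Cambridge University Press, 2022.

\end{thebibliography}

\end{document}
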